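# The Value of Spare Switches in Bandits with Switching Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a stochastic bandit with a fixed number $K$ of arms and at most $S$ switches, the minimax regret exponent improves only once every $K-1$ switches. We determine what the switches in between are worth. We characterize, up to one logarithmic factor, all pairs of worst-case and average-case regret that an $S$-switch policy can attain. Under a regular prior every switch counts: for $S>K\ge3$ the optimal Bayes regret is $\widetilde\Theta(T^{1/(S-K+3/2)})$. Among minimax-optimal policies, we find the best Bayes exponent in closed form. Each spare switch multiplies it by $2/3$ until a floor is reached, and it jumps back up when a new phase begins. This identifies the budgets at which one policy is optimal in both senses. We also find how much random perturbation of the means destroys a phase, and show that under metric switching costs the Bayes exponent improves once per diameter of the switching graph.

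## 1. Introduction

Simchi-Levi and Xu (2023) introduced *Bandits with Switching Constraints*, in which the learner may change arms at most $S$ times in $T$ rounds. Write
$$S-1=q(K-1)+r,\qquad 0\le r\le K-2 .$$
They proved that for fixed $K$ the minimax regret is $\widetilde\Theta(T^{\alpha_q})$, where $\alpha_q=1/(2-2^{-q})$. Budgets with the same quotient $q$ form a *phase*. The remaining $r$ switches, which we call *spare*, do not affect the exponent.

Phases have length $K-1$ because, in the worst case, all $K$ arms stay nearly tied and must all be revisited. Such ties are rare when the means are at all random. This paper asks whether spare switches can lower the regret on typical instances, and whether they can do so while the worst-case guarantee is kept.

### 1.1 A Motivating Example

A seller has five candidate prices and may change price eight times. The minimax rate is $T^{2/3}$, the same as with five changes. The standard policy tries each price for about $T^{2/3}$ rounds, so it pays this regret on typical instances too. We show that the seller can keep the $T^{2/3}$ guarantee and have regret $T^{2/9}$ on average over the prior. No policy with eight changes has a better average rate.

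### 1.2 Problem Formulation

There are $K\ge2$ arms and $T\ge K$ rounds. Arm $i$ gives independent $\mathcal N(\mu_i,1)$ rewards, where $\mu\in[0,1]^K$. (Our upper bounds need only sub-Gaussian noise.) Let $\Pi_S$ be the set of possibly randomized policies that switch at most $S$ times almost surely. We assume $S\ge K$, since smaller budgets have linear minimax regret.

Let $a_s$ be the arm pulled in round $s$ and let $\mu^*=\max_i\mu_i$. Define
$$\mathrm{Reg}_\mu(\pi)=\mathbb E_\mu\sum_{s\le T}(\mu^*-\mu_{a_s}),\qquad \mathcal W(\pi)=\sup_\mu \mathrm{Reg}_\mu(\pi).$$

The *Bayes regret* under a prior $\Lambda$ is $\mathbb E_{\mu\sim\Lambda}\mathrm{Reg}_\mu(\pi)$. A prior is *regular* if its density is bounded on $[0,1]^K$ and bounded away from zero on $J^K$ for some nondegenerate interval $J$.

For $\sigma\in(0,1]$, a prior is *$\sigma$-smooth* if the means are independent with densities at most $1/\sigma$. The *smoothed regret* $\mathcal B_\sigma(\pi)$ is the supremum of the Bayes regret over these priors. It models adversarial means perturbed by noise of width $\sigma$. In particular, $\mathcal B_1$ is the Bayes regret under the uniform prior.

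We study three questions.

1. What is the optimal Bayes regret with $S$ switches?
2. How much of this can a minimax-optimal policy achieve?
3. How much randomness in the means do the phases survive?

### 1.3 Main Results and Technical Highlights

**The full trade-off.** Theorems 1 and 2 characterize the attainable pairs $(\mathcal B_\sigma,\mathcal W)$ by an explicit recursion. Theorems 3, 4 and 5 use it to answer the three questions. Table 1 illustrates the first two answers.

*Table 1. Exponents of $T$ for $K=5$.*

| $S$ | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|
| Minimax (known) | 2/3 | 2/3 | 2/3 | 2/3 | 4/7 | 4/7 | 4/7 | 4/7 |
| Bayes, previous upper bound | 1/2 | 1/2 | 1/2 | 1/2 | 1/3 | 1/3 | 1/3 | 1/3 |
| Bayes, optimal | 1/2 | 2/5 | 2/7 | 2/9 | 2/11 | 2/13 | 2/15 | 2/17 |
| Bayes, best among minimax-optimal policies | 2/3 | 4/9 | 8/27 | 2/9 | 4/7 | 8/21 | 16/63 | 32/189 |

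**An algorithm that lingers after ties.** A history with many near-ties uses up switches, but it is also unlikely. On a history of probability $p$, regret $R/p$ costs only $R$ on average. Our algorithm keeps a certified bound on $p$ and stays on the current arm correspondingly longer.

**A lower bound that follows the policy.** We refine the environment each time the policy exceeds a sample cap. Throughout, we control how likely the environment is under the prior.

**General switching costs.** Under a regular prior, a Hamiltonian path is paid for once. Each further improvement costs only the diameter (Theorem 6).

#### 1.3.1 Comparison with Prior Work

The best previous Bayes bound we know of is $\widetilde O(T^{1/(q+1)})$. It follows by integrating the gap-dependent bound in Appendix A of Simchi-Levi and Xu (2023), which builds on the geometric batch grids of Perchet et al. (2016) and Gao et al. (2019). We show that this rate is optimal when $K=2$ or $S=K$, and we improve its exponent in every other case.

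Simchi-Levi and Xu also remark that gap-dependent and worst-case optimality are usually incompatible under a switching budget. For the Bayes criterion, Corollary 2 determines exactly when the two goals are compatible.

### 1.4 Notations and Organization

We write $[a:b]$ for an integer interval and $N_i(s)$ for the number of pulls of arm $i$ up to and including round $s$. Constants $c_K,C_K>0$ depend only on $K$. Put
$$L=S-K+1=(q-1)(K-1)+r+1 .$$
Section 2 reviews the literature. Sections 3 and 4 treat unit and general switching costs. Section 5 proves the lower bound, and the appendices contain the other proofs.

## 2. Related Literature

**Bayesian designs with few stages.** Without a switching constraint, the Bayes regret under smooth priors has order $\log^2T$ (Lai 1987). Two-armed Bayesian trials with few stages go back to Colton (1963); see also Hardwick and Stout (2002) and Cheng et al. (2003). Jia et al. (2023) use a bounded prior density to improve batched elimination with many arms. These works restrict when data are observed. Guha and Munagala (2013) restrict switching in a Bayesian model, but approximate total reward within a constant factor rather than bound regret.

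**Trade-offs and smoothing.** Lattimore (2015) studies a different Pareto frontier, among the regrets relative to individual arms. Smoothed analysis is due to Spielman and Teng (2004), and we use the bounded-density form of Beier and Vöcking (2004).

**Techniques.** We use confidence-interval elimination (Even-Dar et al. 2006) and an incumbent facing challengers, as in streaming bandits (Assadi and Wang 2020). Our schedule generalizes the square-root grids of Cesa-Bianchi et al. (2013) and Perchet et al. (2016). Counting switches between stopping times, and censoring rewards that an event does not depend on, are ideas of Simchi-Levi and Xu (2023). A similar localized change of measure appears in Huang et al. (2026).

## 3. Unit Switching Costs

### 3.1 The Linger Algorithm

Fix a target $R\ge1$ for $\mathcal B_\sigma$ and a target $W\in[1,\infty]$ for $\mathcal W$. Let
$$\psi(t)=\min\{1,\;1/(\sigma\sqrt t)\}.$$
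Under a $\sigma$-smooth prior, two means lie within $t^{-1/2}$ of each other with probability at most $2\psi(t)$.

A *pattern* is a sequence of integers $K\ge m_1\ge m_2\ge\dots\ge2$. It will record the number of surviving arms. Set $p_0=1$ and $t_j=1$ for $j\le0$, and define for $n\ge1$
$$p_n=p_{n-1}\frac{\psi(t_{n-1})}{\psi(t_{n-m_n})},\qquad A_n=\min\Big\{\frac R{p_n},W\Big\},\qquad t_n=A_n\sqrt{t_{n+1-m_n}}. \tag{1}$$
Here $p_n$ measures how unlikely the history is, $A_n$ is the regret we can afford on it, and $t_n$ is a sample size. Define the *reach*
$$\mathcal T(R,W)=\min\{t_{L+1}:\ \text{patterns with } m_{L+1}=2\}.$$

**Lemma 1.** *For every pattern:*

(a) *$p_n$ is nonincreasing, $A_n$ and $t_n$ are nondecreasing, and $\sqrt{t_n}\le A_n$.*

(b) *The set $I_n=[1-K:n]\setminus\{j-m_j:1\le j\le n\}$ has $K$ elements. For $n\ge 1$ its $m_n$ largest elements form $[n+1-m_n:n]$. Moreover, $p_n=\prod_{j\in I_n\setminus\{n\}}\psi(t_j)$.*

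(c) *Each $t_n$ is continuous and nondecreasing in $R$ and $W$.*

(d) *$A_{L+1}\sqrt{t_L}\ge\mathcal T(R,W)$, whatever the value of $m_{L+1}$.*

*Proof.* The index $n-m_n$ is strictly increasing in $n$ and at most $n-2$. This gives (a) and (b) by induction. Part (c) follows by induction from the product formula. For (d), replacing $m_{L+1}$ by $2$ cannot decrease $p_{L+1}$. ∎

Let $\ell=96\log T$. Let $\mathrm{UCB}_i$ and $\mathrm{LCB}_i$ be the empirical mean of arm $i$ plus and minus $\frac14\sqrt{\ell/N_i}$, with values $\pm\infty$ when $N_i=0$.

> **Algorithm 1 (Linger).** Stop whenever round $T$ is completed.
>
> **Initialization.** Set $n=1$ and $m_1=K$. The incumbent is $a=1$ and the queue is $Q=(2,\dots,K)$. Pull $a$ until $N_a=\lceil\ell t_1\rceil$.
>
> **Challenges.** Repeat $S-1$ times, or until $Q$ is empty:
>
> 1. Remove the first arm $i$ from $Q$. Pull it as long as $N_i<N_a$ and $\mathrm{UCB}_i\ge\mathrm{LCB}_a$.
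> 2. Apply one of the following rules.
>    - *Loss:* if $\mathrm{UCB}_i<\mathrm{LCB}_a$, discard $i$.
>    - *Win:* if $\mathrm{LCB}_i>\mathrm{UCB}_a$, discard $a$ and set $a\leftarrow i$.
>    - *Tie:* otherwise append $a$ to $Q$, and set $a\leftarrow i$, $n\leftarrow n+1$, $m_n\leftarrow|Q|+1$. Then *linger* on $a$ until $N_a=\lceil\ell t_n\rceil$.
>
> **Commitment.** Pull $a$ in all remaining rounds.

**Theorem 1.** *Linger belongs to $\Pi_S$. If $\mathcal T(R,W)\ge T$, then it satisfies*
$$\mathcal W\le C_KS\,W\log T\qquad\text{and}\qquad \mathcal B_\sigma\le C_KS^{K+1}R\log T .$$

The proof is in Appendix A.

### 3.2 Lower Bound on Regret

**Theorem 2.** *If $\mathcal T(R,W)\le T$, then every $\pi\in\Pi_S$ satisfies*
$$\mathcal W(\pi)\ge c_KS^{-2}W\qquad\text{or}\qquad\mathcal B_\sigma(\pi)\ge c_KS^{-K-2}R .$$

Now fix $K$, $S$ and $\kappa\ge0$, and let $\sigma=T^{-\kappa}$. Call a pair $(\beta,\alpha)$ of nonnegative exponents *achievable* if some sequence of $S$-switch policies has $\mathcal B_\sigma\le T^{\beta+o(1)}$ and $\mathcal W\le T^{\alpha+o(1)}$. We allow $\alpha=\infty$.

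**Corollary 1.** *The pair $(\beta,\alpha)$ is achievable if and only if $\log_T\mathcal T(T^\beta,T^\alpha)\ge1$.*

*Proof.* The left side does not depend on $T$ and is continuous in $(\beta,\alpha)$. Theorem 1 gives sufficiency. If the inequality fails, it also fails for slightly larger exponents, and Theorem 2 applies to those. ∎

### 3.3 The Optimal Bayes Regret

Define
$$h=\begin{cases}S-K+2,& K=2\text{ or }S=K,\\ S-K+\tfrac32,& S>K\ge3.\end{cases}$$

**Theorem 3.** *For every regular prior, the optimal Bayes regret over $\Pi_S$ lies between $cT^{1/h}$ and $CT^{1/h}\log T$. The positive constants depend only on $K$, $S$ and the prior.*

The half-integer has a simple source. Pull arm 1 for $R$ rounds and then move to arm 2. The two tie with probability about $R^{-1/2}$. On that event we can afford $R^{3/2}$ pulls of arm 2, even though an unseen arm may be much better. Once the other arms have been dismissed, each switch within the tied pair multiplies the affordable sample size by $R$. Appendix B shows that ties among more arms are too rare to be harder than this.

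### 3.4 The Value of Spare Switches

**Theorem 4.** *Let $\sigma=1$. The smallest $\beta$ for which $(\beta,\alpha_q)$ is achievable is*
$$\beta^*=\alpha_q\max\left\{\Big(\frac23\Big)^{r},\ \max_{0\le j\le q}\frac{2-2^{j-q}}{h-j}\right\}.$$

Thus the remainder $r$ enters the exponent of $T$ even for fixed $K$. At the start of a phase we have $\beta^*=\alpha_q$, so every minimax-optimal policy pays its worst-case rate on average. Each spare switch then multiplies the exponent by $2/3$, until the second term takes over.

**Corollary 2.** *One policy attains both the minimax exponent and the optimal Bayes exponent if and only if*
$$2^{q+1}-1\le h\le(2-2^{-q})(3/2)^r .$$
*For $K\le S\le2K-2$, this holds exactly when there are at least three spare switches.*

*Proof.* The term $j=0$ contributes $1/h$ to $\beta^*$. It dominates the first term exactly when the right inequality holds. It dominates the term $j\ge1$ exactly when $h\ge(2^{q+1}-1)j/(2^j-1)$, and the strongest of these conditions is $j=1$. For $q=1$, substitute the value of $h$. ∎

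### 3.5 Phase Transitions under Perturbation

Let $\beta(S,\kappa)$ be the optimal exponent of $\mathcal B_\sigma$ for $\sigma=T^{-\kappa}$, with no worst-case requirement.

**Theorem 5.** *If $\kappa\ge1-\alpha_q$, then $\beta(S,\kappa)=\alpha_q$. If $\kappa<1-\alpha_q$, then*
$$\alpha_q>\beta(S,\kappa)>\beta(S+1,\kappa)>\beta(S+2,\kappa)>\cdots .$$

So the phases with rates $T^{2/3},T^{4/7},T^{8/15},\dots$ survive perturbations of width $T^{-1/3},T^{-3/7},T^{-7/15},\dots$, respectively. Under any polynomially larger perturbation, every switch from that phase onward improves the exponent.

## 4. General Switching Costs

Now let switching from $i$ to $j$ cost $c_{ij}$, where $(c_{ij})$ is a metric, and let $S$ bound the total cost. Let $H$ be the length of a shortest Hamiltonian path and let $D=\max_{i,j}c_{ij}$. Simchi-Levi and Xu (2023) show that the minimax exponent improves about once per $H$ units of budget. The ratio $H/D$ can be as large as $K-1$.

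**Theorem 6.** *Suppose $\nu=\lfloor(S-H)/D\rfloor\ge1$. For every regular prior, the optimal Bayes regret lies between $cT^{1/(\nu+2)}$ and $CT^{1/(\nu+1/2)}\log T$. The positive constants depend only on $K$, $\nu$ and the prior.*

The proof is in Appendix C.

## 5. Lower Bound Analysis

We prove Theorem 2 in five steps. Fix $\pi\in\Pi_S$ and a pattern with $m_{L+1}=2$ and $t_{L+1}\le T$. Put $A_0=\min\{R,W\}$. Then
$$T/\sqrt{t_L}\ge A_{L+1}\ge A_n\qquad(0\le n\le L+1). \tag{2}$$

**Step 1: environments.** Fix $0<\eta\le1/(2K!K^2S)$, $\theta\in[\eta,1-\eta]$ and $u\in[\frac12,1]^K$.

A *stage-$n$ labeling* is a bijection $\lambda:[1:K]\to I_n$. The arm labeled $n$ is the *anchor*, and the *cap* of arm $i$ is $t_{\lambda(i)}/4$. In the *base environment* the anchor has mean $\theta$, and every other arm has mean
$$\mu_i=\theta-\eta u_i/\sqrt{t_{\lambda(i)}} .$$
Write $\mathbb P_{n,\lambda}$ for its law. *Flipping* a non-anchor arm $k$ changes its mean to $\theta+\eta u_k/\sqrt{t_{\lambda(k)}}$. The *stage-$n$ environments* are the base environments and their single flips.

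**Lemma 2.** *For some $n\in[0:L+1]$, some stage-$n$ environment has $\mathrm{Reg}_\mu(\pi)>\eta^2A_n/16$.*

Steps 2–4 prove this lemma. Assume that it fails.

**Step 2: risky events.** Generate the policy's randomness and each arm's reward sequence in advance. Suppose $\mu$ and $\mu'$ differ only on a set $U$ of arms. Suppose also that an event $F$ depends on each $i\in U$ only through its first $\lfloor z_i\rfloor$ rewards. Pinsker's inequality gives
$$|\mathbb P_\mu(F)-\mathbb P_{\mu'}(F)|\le\tfrac12\Big(\sum_{i\in U}z_i(\mu_i-\mu_i')^2\Big)^{1/2}. \tag{3}$$

Call $F$ *risky* for $(n,\lambda)$ if there is a non-anchor arm $k$ such that:

- $F$ depends on arm $k$ only through rewards within its cap;
- on $F$, the sum $\sum_s(\mu^*-\mu_{a_s})$ is at least $\eta A_n/8$ when $k$ is flipped.

By our assumption and Markov's inequality, $F$ has probability at most $\eta/2$ after the flip. By (3), the flip changes its probability by at most $\eta/2$. Hence
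$$\mathbb P_{n,\lambda}(F)\le\eta\quad\text{for every risky }F. \tag{4}$$

For a non-anchor arm $k$, consider the *neglect event* $\{N_k(\lceil T/2\rceil)\le t_{\lambda(k)}/4\}$. On it, other arms are pulled at least $T/4$ times. After the flip each such pull loses at least $\eta/(2\sqrt{t_L})$. By (2), this event is risky.

**Step 3: following the policy.** Fix a stage-0 labeling $\lambda_0$ and put $\tau_0=1$. Given $\lambda_n$ and $\tau_n$ with $n\le L$, call the arms with the $m_{n+1}$ largest labels *watched*. Let $\tau_{n+1}$ be the first round $s\ge\tau_n$ in which a watched arm $i$ is pulled and $N_i(s)$ exceeds its cap. Set $\tau_{n+1}=\infty$ if there is no such round.

If $\tau_{n+1}$ is finite, call that arm $i_{n+1}$. Define $\lambda_{n+1}$ by giving it label $n+1$ and adding one to each watched label below its old label. By Lemma 1(b), this is a stage-$(n+1)$ labeling.

Caps only grow and watched sets only shrink. By induction, all watched arms are within their $\lambda_n$-caps before round $\tau_{n+1}$.

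A *run* is a maximal block of consecutive pulls of one arm. Let $G_n$ be the event that $\tau_1,\dots,\tau_n$ are finite and lie in distinct runs. Define
$$g_n=\sum_\lambda\mathbb P_{n,\lambda}(G_n,\ \lambda_n=\lambda),$$
so that $g_0=1$. On $G_n\cap\{\lambda_n=\lambda\}$, the event $G_{n+1}$ can fail in two ways.

- We have $\tau_{n+1}=\infty$. Then the watched arm labeled $n-1$ is neglected.
- We have $n\ge1$, and $\tau_{n+1}$ lies in the same run as $\tau_n$. Then the anchor receives more than $t_n/4$ pulls while the arm labeled $n+1-m_n$ is still within its cap. Flipping that arm gives a loss of at least $\eta t_n/(8\sqrt{t_{n+1-m_n}})=\eta A_n/8$. So this event is risky.

By (4), each has $\mathbb P_{n,\lambda}$-probability at most $\eta$.

Next consider $G_{n+1}\cap\{\lambda_n=\lambda,\lambda_{n+1}=\lambda'\}$. This event is decided before the reward of round $\tau_{n+1}$ is seen, so it uses the watched arms only within their $\lambda$-caps. The base environments of $\lambda$ and $\lambda'$ agree on unwatched arms. On a watched arm $i$ they differ by at most $\eta/\sqrt{t_{\lambda(i)}}$. By (3), passing from $\mathbb P_{n,\lambda}$ to $\mathbb P_{n+1,\lambda'}$ changes the probability by at most $\sqrt K\eta/4$. There are at most $K!K$ pairs $(\lambda,\lambda')$, so
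$$g_{n+1}\ge g_n-K!\,\eta\,(2+K^{3/2}/4). \tag{5}$$

**Step 4: counting runs.** Work under $\mathbb P_{L+1,\lambda}$. If the anchor is never pulled after round $\lceil T/2\rceil$, the loss is at least $\eta T/(8\sqrt{t_L})$. By (2) and our assumption, this has probability at most $\eta$.

Suppose that $G_{L+1}\cap\{\lambda_{L+1}=\lambda\}$ occurs, no non-anchor arm is neglected, and the anchor is pulled after round $\lceil T/2\rceil$. Mark the following rounds:

1. the rounds $\tau_1,\dots,\tau_{L+1}$;
2. for each non-anchor arm, the round in which it first exceeds its $\lambda$-cap;
3. one pull of the anchor after round $\lceil T/2\rceil$.

We claim that all marks lie in distinct runs. Marks on different arms do, and so do the marks of the first kind.

If a non-anchor arm equals $i_n$, then $n\le L$ and its run through $\tau_n$ ends before $\tau_{n+1}$. At that point it has at most $t_n/4$ pulls, which is within its final cap. So its mark of the second kind lies in a later run.

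Finally, the arm labeled $L$ exceeds its cap after $\tau_{L+1}$ and by round $\lceil T/2\rceil$. This separates the last mark from the anchor's earlier marks, and proves the claim.

There are $(L+1)+(K-1)+1=S+2$ marks, which forces $S+1$ switches. This has probability zero, so $g_{L+1}\le K!K\eta$. Combining this with (5), $L+1\le S$ and $K\le S$ gives
$$1\le K!\,\eta S\,(3+K^{3/2}/4)\le K!K^2S\eta\le\tfrac12 .$$
This contradiction proves Lemma 2.

**Step 5: passing to a prior.** Take $\eta=1/(2K!K^2S)$, and suppose $\mathcal W(\pi)\le\eta^2W/16$. The environment in Lemma 2 must then have $A_n=R/p_n$, so it satisfies $p_n\mathrm{Reg}_\mu>\eta^2R/16$.

Draw $\theta$ uniformly from $[\frac12-\frac\sigma4,\frac12+\frac\sigma4]$, and independently draw $u$ uniformly from $[\frac12,1]^K$. There are at most $2SK!K$ choices of stage, labeling and flip. One fixed choice therefore satisfies
$$p_n\,\mathbb E_{\theta,u}\mathrm{Reg}_\mu\ge\frac{\eta^2R}{32SK!K}. \tag{6}$$
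For this choice, $\mu$ has density at most $\frac2\sigma\prod_i(2\sqrt{t_{\lambda(i)}}/\eta)$, where the product is over non-anchor arms.

Let $\Lambda$ be uniform on the box centered at $(\frac12,\dots,\frac12)$ with side $\sigma$ for the anchor and side $\max\{\sigma,t_{\lambda(i)}^{-1/2}\}$ for each other arm. This prior is $\sigma$-smooth, and the box contains $\mu$. By Lemma 1(b), the density of $\mu$ relative to $\Lambda$ is at most $2(2/\eta)^{K-1}/p_n$. Hence (6) gives $\mathbb E_\Lambda\mathrm{Reg}_\mu\ge c_KS^{-K-2}R$. ∎

**Remark (a fixed regular prior).** For $\sigma=1$, draw $\theta$ instead from the middle half of $J$, and multiply $\eta$ by $|J|$. Then $\mu\in J^K$, and its density is $O(1/p_n)$. So the lower bound holds for every regular prior, with a constant that depends on the prior.

## 6. Concluding Remarks

Spare switches leave the minimax exponent unchanged, but they determine how well a minimax-optimal policy can do on average. Three gaps remain. Our bounds differ by a factor $\log T$. Our constants grow quickly with $K$, so the results concern a fixed number of arms. For general metrics, we locate the reciprocal of the Bayes exponent only within an interval of length $3/2$.

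## Appendix A. Proof of Theorem 1

### A.1 Switches and Levels

Each challenge uses at most one switch, and so does the commitment. Hence Linger belongs to $\Pi_S$.

Assign each arm a *level*, initially 1. The incumbent has level $t_n$, and every other arm keeps its last level. By induction, between challenges with $m$ surviving arms, the levels in the queue are
$$t_{n+1-m},\dots,t_{n-1},$$
in this order.

Each challenge either increases $n$ or decreases $m$ by one. After $S-1$ challenges we therefore have $n+K-m=S$. If $m\ge2$ at that time, then $n\ge L+1$ and the smallest level in the queue is $t_L$.

### A.2 Regret along a Trajectory

Let $\mathcal E$ be the event that all confidence intervals, at all sample sizes up to $T$, contain the true means. It fails with probability at most $2K/T^2$, which contributes at most 2 to the regret. Work on $\mathcal E$, where an optimal arm is never discarded.

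If an optimal arm has level $t$, we claim that
$$\mu^*-\mu_a\le K/\sqrt t. \tag{7}$$
This is trivial if the arm is the incumbent or $t=1$. Otherwise it lost the incumbency in a tie. Counting that tie, at most $K-1$ ties have occurred since then, because the queue is first-in-first-out. Each lowered the incumbent's mean by at most $t^{-1/2}$, while wins only raised it. This proves (7).

While the counter equals $n$, all surviving arms have level at least $t_{n+1-m_n}$. So $\mu^*-\mu_a\le KA_n/t_n$. We bound each part of the trajectory.

- The initialization, or a lingering step, has at most $2\ell t_n$ pulls and costs at most $2K\ell A_n$.
- A challenge costs at most $2K\ell A_n$, plus the sum of $\mu_a-\mu_i$ over its pulls. A pull made when $N_i=N\ge1$ has $\mu_a-\mu_i\le\sqrt{\ell/N}$. So this sum is at most $1+2\ell\sqrt{t_n}\le3\ell A_n$.
- The commitment costs nothing if one arm survives. Otherwise it costs at most $KT/\sqrt{t_L}\le KA_{L+1}\le KA_n$, by (7) and Lemma 1(d).

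The total loss on $\mathcal E$ is therefore at most
$$7KS\ell A_n, \tag{8}$$
where $n$ is the final counter. Since $A_n\le W$, the worst-case bound follows.

### A.3 Probability of a Trajectory

The *transcript* is the sequence of losses, wins and ties completed by round $T$. It determines the pattern and the arms involved in each challenge. At most $K-1$ of its entries are not ties, so there are at most $S(2S)^{K-1}$ transcripts.

For each transcript we build a spanning tree on the arms, with edge weights $v_e\ge1$, such that:

1. if this transcript and $\mathcal E$ occur, then $|\mu_i-\mu_j|\le v_e^{-1/2}$ for every edge $e=\{i,j\}$;
2. the weight of an edge is at most the level of each endpoint;
3. $\prod_e\psi(v_e)\le p_n$.

Start with any spanning tree with all weights 1. Leave it unchanged after wins and losses.

Consider a tie between $i$ and $a$ that raises the counter to $n$. Delete the first edge on the tree path from $i$ to $a$, and insert $\{i,a\}$ with weight $t_{n-1}$. The result is a tree satisfying properties 1 and 2. Before this challenge arm $i$ had level $t_{n-m_n}$, so the deleted weight was at most $t_{n-m_n}$. The product is thus multiplied by at most $\psi(t_{n-1})/\psi(t_{n-m_n})$, which preserves property 3.

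Under a $\sigma$-smooth prior, integrate out the leaves of the tree one at a time. This shows that the transcript and $\mathcal E$ occur together with probability at most $2^{K-1}p_n$. By (8) and $A_n\le R/p_n$, each transcript contributes at most $7KS\ell\,2^{K-1}R$ to the Bayes regret. Summing over transcripts completes the proof. ∎

## Appendix B. Proofs of Theorems 3–5

### B.1 The Recursion for $\sigma=1$

Let $R>1$, and write $t_n=R^{y_n}$, $R/p_n=R^{b_n}$ and $W=R^w$. Then $b_0=1$, $y_j=0$ for $j\le0$, and
$$b_n=b_{n-1}+\tfrac12(y_{n-1}-y_{n-m_n}),\qquad y_n=\min\{b_n,w\}+\tfrac12y_{n+1-m_n}. \tag{9}$$

**Lemma 3.** *Let $w=\infty$ and $n\ge1$.*

(a) *If $n\le m_n$, then $y_n\ge b_n=(3/2)^{n-1}$, with equality if $n<m_n$.*

(b) *If $m_n\ge3$, then $y_n\ge3n/4$.*

(c) *If $m_n=2$, then $y_n\ge n-\frac12$.*

(d) *If $n\ge m_n\ge3$, then $b_n\ge(3/2)^{(n+m_n-3)/2}$.*

(e) *The pattern $(2,2,\dots)$ gives $y_n=n$. The pattern $(3,3,2,2,\dots)$ gives $y_n=n-\frac12$ for $n\ge2$.*

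*Proof.* Parts (a) and (e) follow by substitution in (9).

(b) Put $d_j=y_j-y_{j-1}\ge0$, so that $d_1=1$. For $j\ge2$,
$$2d_j=(y_{j-1}-y_{j-m_j})+(y_{j+1-m_j}-y_{j-m_{j-1}}).$$
The second bracket is at least $d_{j+1-m_j}$. Treating $m_j=3$ and $m_j\ge4$ separately gives
$$2d_j\ge d_{j-1}+d_{j-2}+\min\{d_{j-2},d_{j-3}\}\qquad\text{if }m_j\ge3. \tag{10}$$
As long as $m_j\ge3$, it follows that $d_2\ge\frac12$ and $d_j\ge\frac34$ for $j\ge3$. Summing proves (b).

(c) Put $\Phi_j=b_j+y_j-\frac12y_{j-1}$. If $m_n=2$, then $y_n=\Phi_{n-1}$. We have $\Phi_0=1$, $\Phi_1=2$ and $\Phi_2\ge\frac52$. For $j\ge3$,
$$\Phi_j-\Phi_{j-1}=d_j+\tfrac12(y_{j-2}-y_{j-m_j}).$$
If $m_j\ge3$, this is at least $d_j+\frac12d_{j-2}\ge1$. If $m_j=2$, it equals $b_j-\frac12y_{j-1}$, which is at least 1 by Lemma 1(b). Hence $\Phi_j\ge j+\frac12$ for all $j$.

(d) Let $k=m_n$ and $\gamma=\sqrt{3/2}$. Since $\gamma\le\frac54$,
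$$\gamma^2+\gamma+1\ge2\gamma^3\qquad\text{and}\qquad 1+\gamma\ge4\gamma^4(\gamma-1).$$
By (a), $d_j\ge\frac12\gamma^{j+k-6}$ for $j\in\{k-2,k-1,k\}$. By (10) and the first inequality, this extends to all $j\in[k-2:n]$. For $k<j\le n$, the second inequality then gives
$$b_j-b_{j-1}\ge\tfrac12(d_{j-1}+d_{j-2})\ge\tfrac14(1+\gamma)\gamma^{j+k-8}\ge\gamma^{j+k-3}-\gamma^{j+k-4}.$$
Sum over $j$ and use $b_k=\gamma^{2k-2}\ge\gamma^{2k-3}$. ∎

### B.2 Proof of Theorem 3

If $K=2$, there is only one pattern, and $y_{L+1}=L+1$. If $S=K$, then $y_{L+1}=\Phi_1=2$. In all other cases, Lemma 3(c) and (e) give $\min y_{L+1}=L+\frac12$. Thus $\mathcal T(R,\infty)=R^h$.

Take $R=T^{1/h}$. A bounded prior density inflates $\mathcal B_1$ by at most a constant, so Theorem 1 gives the upper bound. The remark in Section 5 gives the lower bound. ∎

### B.3 Proof of Theorem 4

By Theorem 3 we may assume $\beta>0$. Put $w=\alpha_q/\beta$ and $e_n=2w-y_n$. By Corollary 1, $(\beta,\alpha_q)$ is achievable exactly when every pattern with $m_{L+1}=2$ satisfies
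$$e_{L+1}\le2^{-q}w. \tag{11}$$
We must show that this is equivalent to
$$w\le(3/2)^r\qquad\text{and}\qquad w(2-2^{j-q})\le h-j\quad(0\le j\le q). \tag{12}$$

Call an index $n$ *saturated* if $b_n\ge w$. All later indices are then saturated too. The sequence $e_n$ is nonincreasing and at most $2w$. By (9), $e_n\ge\frac12e_{n+1-m_n}$, with equality at saturated indices.

**Necessity.** By Lemma 1(c), each $y_n$ is at most its value for $w=\infty$.

The pattern $(K,\dots,K,2)$ has $e_{L+1}\ge2^{-q}e_{r+1}$. So (11) and Lemma 3(a) give $w\le y_{r+1}\le(3/2)^r$.

If $r=0$, the remaining conditions follow from $w\le1$ and $h\ge q+1$. If $r\ge1$, then $K\ge3$, $L\ge q+1$ and $h=L+\frac12$. The pattern $(3,3,2,\dots,2)$ then satisfies
$$e_{L+1}\ge2^{-j}e_{L+1-j}\ge2^{-j}(2w-h+j)\qquad(0\le j\le q),$$
and (11) gives the rest of (12).

**Sufficiency.** Assume (12) and fix a pattern. We first observe that (11) holds whenever some saturated $n_0\ge1$ satisfies
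$$n_0+(q-1)(m_{n_0}-1)\le L. \tag{13}$$
Indeed, $e_{n_0}\le w$, each further $m_{n_0}-1$ steps at least halve $e_n$, and $e_{L+1}=e_L/2$.

Let $n$ be the number of unsaturated indices in $[1:L+1]$. If $n=0$, then (13) holds with $n_0=1$. Otherwise $w>1$, so $r\ge1$ and $h=L+\frac12$. Lemma 3 applies up to index $n$. There are three cases.

*Case 1: $m_n=2$.* Put $j=L+1-n$, so that $e_{L+1}=2^{-j}e_n$. If $j>q$, use $e_n\le2w$. If $j\le q$, Lemma 3(c) and (12) give $e_n\le2w-h+j\le2^{j-q}w$.

*Case 2: $m_n\ge3$ and $q=1$.* If $n<L$, apply (13) with $n_0=n+1$. Otherwise $n=L=r+1$, and Lemma 3(b) gives
$$y_L\ge\tfrac34(r+1)\ge\min\{(3/2)^r,\ 1+\tfrac23r\}\ge w.$$
The middle inequality uses the first entry for $r\le2$ and the second for $r\ge3$. The last is (12) with $j=0$. Thus $e_{L+1}=e_L/2\le w/2$.

*Case 3: $m_n=k\ge3$ and $q\ge2$.* Here $b_n<(3/2)^r$. If $n\le k$, Lemma 3(a) gives $n\le r$. If $n>k$, Lemma 3(d) gives $n\le2r+2-k$. Since $K\ge\max\{k,r+2\}$, both imply $n\le r+K-k$. Therefore
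$$n+1+(q-1)(k-1)\le r+1+(q-1)(K-1)=L,$$
and (13) holds with $n_0=n+1$. ∎

### B.4 Proof of Theorem 5

Take $W=\infty$. The reach is then continuous and strictly increasing in $R$, so $\beta=\beta(S,\kappa)$ is the solution of $\mathcal T(T^\beta,\infty)=T$.

First let $R=T^{\alpha_q}$ and $v_j=R^{2-2^{1-j}}$. Then $v_{j+1}=R\sqrt{v_j}$, $v_{q+1}=T$ and $v_q=T^{2(1-\alpha_q)}$. By induction, every pattern has $t_n\ge v_{\lceil n/(K-1)\rceil}$. In particular $t_L\ge v_q$. Since $p_{L+1}\le\psi(t_L)$, we obtain
$$\mathcal T(R,\infty)\ge T/\psi(v_q).$$
If $\kappa\ge1-\alpha_q$, then $\psi(v_q)=1$ and the pattern $(K,\dots,K,2)$ attains equality. Hence $\beta=\alpha_q$. Otherwise $\psi(v_q)<1$, and hence $\beta<\alpha_q$.

In the latter case, let $R=T^\beta$ and take any pattern with $m_{L+2}=2$. Lemma 1(d) gives $A_{L+1}\sqrt{t_L}\ge T$. If $\psi(t_L)=1$, the left side would be at most $T^{\beta+\kappa}<T$. So $\psi(t_L)<1$.

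Next, $\psi(t_n)<1$ implies $t_{n+1}>t_n$. Indeed, by induction it implies $\psi(t_n)<\psi(t_{n-1})$, and then $p_{n+1}<p_n$ by (1). Therefore
$$t_{L+2}=A_{L+2}\sqrt{t_{L+1}}>A_{L+1}\sqrt{t_L}\ge T.$$
There are finitely many patterns, so $\beta(S+1,\kappa)<\beta(S,\kappa)$. Since $1-\alpha_q$ increases with $q$, the argument applies to every larger budget. ∎

## Appendix C. Proof of Theorem 6

**Upper bound.** Number the arms along a shortest Hamiltonian path and run Linger with $K-1+\nu$ switches. Its first $K-1$ switches follow that path, and each later switch costs at most $D$. So it respects the budget. The upper bound of Theorem 3 applies with $h\ge\nu+\frac12$.

**Lower bound.** We rerun Section 5 with $\sigma=1$, $W=\infty$, $R=T^{1/(\nu+2)}$, $L=\nu-1$ and $m_n\equiv2$. Use the levels
$$t_j=1\ \ (j\le-2),\qquad t_{-1}=R^2,\qquad t_n=R^{n+2}\ \ (0\le n\le\nu),$$
and set $p_n=t_{n-1}^{-1/2}$ and $A_n=R/p_n$. These satisfy everything that Section 5 uses about the schedule: monotonicity, the product formula, $t_n=A_n\sqrt{t_{n-1}}$ for $n\ge1$, and $t_{L+1}=T$.

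Let $\lambda_0$ give the labels $-1$ and $0$ to two arms at distance $D$. These two are always the watched arms. We strengthen $G_n$ in two ways.

1. Require $i_1,\dots,i_n$ to alternate. If $i_{n+1}=i_n$, the anchor exceeds $t_n/4$ pulls while the other watched arm is within its cap. This event is risky, as in Step 3.
2. For $n\ge1$, require every arm to be pulled by round $\tau_1$. For each arm $z$, add the stage-0 environment obtained from the base one by setting $\mu_z=\theta+\eta u_z$. The event that $\tau_1$ is finite and $z$ has not been pulled by then has the same probability in both environments. In the new one it loses at least $\eta R^2/8=\eta A_0/8$. So, if Lemma 2 fails for the enlarged family, its probability is at most $\eta$.

Choose $\eta$ sufficiently small in terms of $K$, $\nu$ and $J$. If Lemma 2 failed for the enlarged family, Steps 3 and 4 would give positive probability to the following trajectory. It visits all arms by round $\tau_1$, at cost at least $H$. It then alternates between the two watched arms at the marks $\tau_1,\dots,\tau_\nu$, at the mark of the arm labeled $L$, and at the last mark of the anchor. These $\nu+1$ crossings bring the cost to at least $H+(\nu+1)D>S$, a contradiction.

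Finally, when $\theta$ and $u$ are randomized as in the remark in Section 5, each added environment lies in $J^K$ and has density $O(R)=O(1/p_0)$. Step 5 therefore gives Bayes regret $\Omega(R)$. ∎
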